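# Black-Box Uniform Stability for Every Oracle Budget: Tight Trade-offs in Non-Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how uniformly stable a first-order algorithm for convex empirical risk minimization can be, given its accuracy and its number of oracle calls. Vary, Martínez-Rubio and Rebeschini gave a black-box reduction in $\ell_p$ geometry whose main guarantee needs a budget that grows polynomially with the sample size. We give a reduction that covers every budget and every norm with a uniformly convex regularizer. For $1<p\le2$ it needs only a base algorithm for smooth functions, and it preserves full acceleration up to a logarithmic factor. For $p>2$ it loses no logarithm, and we prove a lower bound for all randomized full-batch algorithms that matches it up to a constant. In particular, for $p>2$, no full-batch conversion can keep the optimal convergence rate and be nontrivially stable. With access to individual samples we obtain polynomially better stability, which is again optimal.

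## 1 Introduction

A learner observes a sample $S=(z_1,\dots,z_n)$, drawn i.i.d. from a distribution $P$, and wants to minimize the population risk $f(x)=\mathbb E_{z\sim P}\,\ell(x;z)$ over a compact convex set $\mathcal X$. The losses are convex, $G$-Lipschitz and $L$-smooth with respect to a given norm. Suppose that an algorithm minimizes the empirical risk $f_S(x)=\frac1n\sum_i\ell(x;z_i)$ to accuracy $\varepsilon$ and has uniform stability $\mathcal E_{\rm stab}$. Then its output satisfies [BE02, HRS16]

$$\mathbb E f(\hat x)-\min_{\mathcal X}f\le \mathcal E_{\rm stab}+\varepsilon. \tag{1}$$

In Euclidean geometry, Attia and Koren [AK22] convert any algorithm with rate $O(T^{-\gamma})$ into one with rate $\widetilde O(T^{-\gamma})$ and stability $O(T^\gamma/n)$. They asked for such a conversion in other norms.

Vary, Martínez-Rubio and Rebeschini [VMR24] gave one for $\ell_p$-balls of radius $R$, with $G=2LR$. It starts from an algorithm with rate $T^{-\gamma}$ for Hölder smooth functions of exponent $\min\{p,2\}$. With $\nu=\max\{p,2\}$, their main theorem gives

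$$\varepsilon=\widetilde O_p\Big(\frac{LR^2}{T^\gamma}\Big),\qquad \mathcal E_{\rm stab}=\widetilde O_p\Big(LR^2\Big(\frac{T^\gamma}{n}\Big)^{\frac1{\nu-1}}\Big),\qquad\text{for }T=\widetilde\Omega_p(n^{1/\gamma}). \tag{2}$$

For these budgets the stability bound is at least $LR^2$ up to logarithms, and every algorithm with output in the ball is $4LR^2$-stable. The budgets for which (2) would be informative are therefore excluded. This leads to the following question.

> *With $T$ oracle calls and target accuracy $\varepsilon$, what is the best possible uniform stability, and does a black-box reduction attain it?*

### 1.1 Contributions

**A reduction for every budget.** Theorem 7 removes the restriction on $T$ and applies to general norms. It recovers (2) without logarithmic factors. The base algorithm never sees the regularizer, so the regularizer need not be smooth. For $1<p\le2$, an algorithm for smooth functions on the ball gives accuracy $\widetilde O(T^{-\gamma})$ and stability $O(T^\gamma/n)$ for all $T$. This includes $\gamma=2$, whereas the base algorithms of [VMR24] have $\gamma\le 3p/2-1$.

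**The exact trade-off for $p>2$.** Take $G,L,R$ of order one and the dimension large. Under the conditions of Corollary 9, the best stability of an $\varepsilon$-accurate algorithm that makes $T$ first-order queries to $f_S$ is

$$\Theta_p\Big(\min\Big\{1,\ (n\varepsilon)^{-\frac1{p-1}}+\big(\varepsilon T^{1+2/p}\big)^{-\frac1{p-2}}\Big\}\Big).$$

Our reduction attains it. The last term does not decrease with $n$, and it is of constant order at the optimal rate $\varepsilon\asymp T^{-(1+2/p)}$. Hence the formula in (2) cannot hold for small budgets, and the full-batch conversion sought in [AK22] does not exist for $p>2$.

**Better stability from individual samples.** Subsampling improves $(n\varepsilon)^{-1/(p-1)}$ to $1/(n\varepsilon^{p-1})$ whenever $p>2$ and $\varepsilon>n^{-1/p}$. The better of the two bounds is optimal among all algorithms (Theorem 10).

| | [VMR24] | This paper |
|---|---|---|
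| Budgets in the main theorem | $T=\widetilde\Omega(n^{1/\gamma})$ | all $T$ |
| Calls for accuracy and stability $n^{-1/2}$, $1<p<2$ | $\widetilde O(n^{(3-p)/(3p-2)})$ | $O(n^{1/4}\log n)$ |
| Full-batch calls for accuracy and stability $n^{-1/p}$, $p>2$ | $\widetilde O(n^{(p-1)/(p+2)})$ | $\Theta(n^{(p-1)/(p+2)})$ |
| Stability at accuracy $\varepsilon\ge n^{-1/p}$, $p>2$ | $O((n\varepsilon)^{-1/(p-1)})$ | $\Theta(1/(n\varepsilon^{p-1}))$, by subsampling |

*Table 1: Black-box guarantees with the best admissible base algorithm, for $G,L,R$ of order one.*

### 1.2 Related work

Stability through regularization goes back to [BE02], and the trade-off between stability and convergence was studied in [CJY18]. Like [AK22, VMR24], we approach a regularized minimizer in stages that halve the error. The composite method of [DG24] also approximates this minimizer, with the same exponents as our best instantiations, but it is not a black-box reduction. For $p>2$, our full-batch upper bound for smooth losses can be extracted, up to a logarithm, from the restart analysis of [VMR24]. The main new content in that case is its optimality.

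Our reduction exchanges a penalty for a constraint, as level-set methods do [ABD+19]. Its scalar search is related to the one-dimensional method of [AFH+13]. That subsampling amplifies stability is known [EEP05, SBW23]. What we add is that it gives the exact frontier in $\ell_p$. Stability and accuracy trade-offs in statistical estimation are studied in [CLB26].

The closest lower bound is due to Amir, Carmon, Koren and Livni [ACKL21]. They show that full-batch methods need $\Omega(\varepsilon^{-4})$ calls to generalize on *nonsmooth Euclidean* problems. Smoothness removes that obstruction in Euclidean space, and we show that an obstruction to stability survives for $p>2$. Instability of particular methods is shown in [AK21] for acceleration and in [VSSK26] for mirror descent. Our construction uses maxima of shifted linear functions [NY83], local smoothing [GN15], and random hiding of directions [WS16, ACKL21]. Its new ingredient is a chain that turns a perturbation of size $1/n$ into one whose size does not depend on $n$.

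**Notation and terminology.** We write $\mathcal B_p(R)$ for the $\ell_p$-ball of radius $R$ about the origin of $\mathbb R^d$, and $q=p/(p-1)$. Two samples are neighbors if they differ in at most one entry. Positive constants $c_p$ depend only on $p$ and may change between statements.

## 2 Preliminaries

### 2.1 Uniformly convex regularizers

**Definition 1 (Regularizer).** Let $\nu\ge2$. A $(\nu,D)$-regularizer is a continuous function $\psi:\mathcal X\to[0,D^\nu]$ that vanishes at some $x_0\in\mathcal X$ and satisfies

$$\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\frac12\|x-y\|^\nu\qquad\text{for all }x,y\in\mathcal X.$$

On $\mathcal B_p(R)$, Clarkson's inequality and the 2-uniform convexity inequality [BCL94] give the following choices:

- for $p\ge2$, $\psi=2^{p-1}\|\cdot\|_p^p$, with $\nu=p$ and $D=2R$;
- for $1<p\le2$, $\psi=\frac2{p-1}\|\cdot\|_p^2$, with $\nu=2$ and $D=R\sqrt{2/(p-1)}$.

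We also use two standard facts for $p\ge2$. The function $\frac12\|\cdot\|_q^2$ is $\frac1{p-1}$-strongly convex in $\ell_q$, and $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\ell_p$.

### 2.2 Algorithmic stability

**Definition 2 (Accuracy and uniform stability).** An algorithm with output $\hat x(S)\in\mathcal X$ is $\varepsilon$-accurate if $\mathbb Ef_S(\hat x(S))-\min_{\mathcal X}f_S\le\varepsilon$ for every $S$. Its uniform stability is

$$\mathcal E_{\rm stab}=\sup_{S,S'\text{ neighbors}}\ \sup_z\ \big|\mathbb E\,\ell(\hat x(S);z)-\mathbb E\,\ell(\hat x(S');z)\big|.$$

Expectations are over the algorithm's randomness.

An *oracle call* at $x\in\mathcal X$ returns $f_S(x)$ and $\nabla f_S(x)$. A *full-batch* algorithm accesses $S$ only through such calls. Its queries and output are arbitrary measurable functions, with values in $\mathcal X$, of a random seed and the earlier answers. The reductions in [AK22, VMR24] are full-batch.

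In lower bounds, the sample space is the set of all convex, $G$-Lipschitz, $L$-smooth functions on $\mathcal X$, with $\ell(x;z)=z(x)$.

## 3 Stability after regularization and its limits

We first record the standard stability estimate [BE02, VMR24] in our normalization.

**Lemma 3 (Regularized minimizers).** Let $F=f_S+\mu\psi$ with $\mu>0$, and let $x_S^*$ be its minimizer over $\mathcal X$. Then for all $x\in\mathcal X$ and all neighbors $S,S'$,

$$F(x)-F(x_S^*)\ge\mu\|x-x_S^*\|^\nu,\qquad \|x_S^*-x_{S'}^*\|\le\Big(\frac G{n\mu}\Big)^{\frac1{\nu-1}}.$$

Moreover, $\|x-x_0\|\le D$.

The proof is in Appendix B.1. To inherit this stability, an algorithm has to come close to $x_S^*$ in norm. For $p>2$ that costs many more calls than reaching accuracy $\varepsilon$. We next show that full-batch algorithms have no cheaper route.

### 3.1 Lower bounds on uniform stability

For $p>2$, define

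$$\rho=\min\Bigg\{\Big(\frac{LR^2}{\varepsilon T^{1+2/p}}\Big)^{\frac1{p-2}},\ \Big(\frac{GR}{\varepsilon T^{1/p}}\Big)^{\frac1{p-1}}\Bigg\}. \tag{3}$$

**Theorem 4 (Lower bound for full-batch algorithms).** Let $2<p<\infty$, $n\ge16$, $T\ge1$, and

$$0<\varepsilon\le c_p\,\frac{\min\{GR,LR^2\}}{(\log\log n)^5}. \tag{4}$$

For all sufficiently large $d$, every $\varepsilon$-accurate randomized full-batch algorithm on $\mathcal B_p(R)$ that makes at most $T$ calls has

$$\mathcal E_{\rm stab}\ge c_p\,GR\,\min\Big\{1,\ \Big(\frac{GR}{n\varepsilon}\Big)^{\frac1{p-1}}+\rho\Big\}. \tag{5}$$

The bound $c_pGR\min\{1,\rho\}$ holds even if $f_S$ is promised to have a minimizer in the interior of the ball.

The proof is in Appendix B.2. It splits the coordinates into $O_p(\log\log n)$ blocks, each with a hidden set along which any accurate point must move. Replacing one sample adds a tiny fraction of decoy coordinates to the set seen in one block. Moving along these decoys makes the oracle reveal the next block's set mixed with a larger fraction of decoys, and so on. In the last block, one run moves along many decoys that it cannot identify, while the other run never finds them.

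Without any restriction on access to the data, a weaker bound holds.

**Proposition 5 (Lower bound for all algorithms).** Let $1<p<\infty$, $\nu=\max\{p,2\}$, $d\ge n$ and $0<\varepsilon\le GR/4$. Every $\varepsilon$-accurate algorithm on $\mathcal B_p(R)$ has

$$\mathcal E_{\rm stab}\ge c_p\,GR\,\min\Big\{1,\ \Big(\frac{GR}{n\varepsilon}\Big)^{\frac1{\nu-1}},\ \frac1n\Big(\frac{GR}\varepsilon\Big)^{\nu-1}\Big\}. \tag{6}$$

The proof, in Appendix B.3, uses only linear losses.

## 4 Black-box uniform stability for every budget

Fix a $(\nu,D)$-regularizer and let $K_t=\{x\in\mathcal X:\psi(x)\le t\}$. Our reduction runs the base algorithm on $f_S$ over the sets $K_t$ and searches for the right level $t$.

**Assumption 6 (Base algorithm).** There are $H,\gamma>0$ and $0<\theta\le\nu$ with the following property. Given $t\ge0$, $y\in K_t$ and $r,\eta>0$, the run $\mathcal A(t,y,r,\eta)$ makes at most $\lceil(Hr^\theta/\eta)^{1/\gamma}\rceil$ oracle calls and returns a point of $K_t$. If a minimizer of $f_S$ over $K_t$ lies within distance $r$ of $y$, the returned point is an $\eta$-minimizer over $K_t$.

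This is the convergence rate $Hr^\theta/T^\gamma$. No accuracy is required when the distance bound is wrong.

On $\mathcal B_p(R)$, an algorithm for that single domain suffices. Indeed, $K_t=\lambda\mathcal B_p(R)$ for some $\lambda\in[0,1]$. If $\lambda>0$, we run the algorithm on $\xi\mapsto f_S(\lambda\xi)$. This multiplies the Hölder smoothness constant of exponent $\theta$ by $\lambda^\theta$ and distances by $1/\lambda$, so the guarantee is unchanged.

We use two things that [VMR24] can do without: function values, and a base algorithm that also works when the ball constraint is active. The following known methods, applied on $K_t\cap\{x:\|x-y\|_p\le r\}$, satisfy Assumption 6.

| Method | Range | $H$ | $\theta$ | $\gamma$ |
|---|---|---|---|---|
| Accelerated method [Nes05] | $1<p\le2$ | $O_p(L)$ | $2$ | $2$ |
| Accelerated method [NN85, dGJ18] | $p>2$ | $O_p(L)$ | $2$ | $1+2/p$ |
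| Mirror descent [NY83] | $p>2$ | $O_p(G)$ | $1$ | $1/p$ |

**Algorithm 1 (Level search).** *Input:* $\mathcal A$, an accuracy $\varepsilon>0$, and a precision $s\in(0,1]$.

1. Set $\mu=\varepsilon/(3D^\nu)$, $F=f_S+\mu\psi$ and $N=1+\lceil\nu\log_2(1/s)\rceil$.
2. Set $x=\mathcal A(D^\nu,x_0,D,\varepsilon/3)$ and $I=[0,D^\nu]$.
3. For $j=0,\dots,N-1$, let $r_j=2^{(1-j)/\nu}D$ and $\Delta_j=\mu r_j^\nu$. To *probe* a level $t$, take a point $y\in K_t$ nearest to $x$ and compute
$$u(t)=\mathcal A(t,y,5r_j,\Delta_j/4),\qquad w(t)=f_S(u(t))+\mu t.$$
   - (a) Do the following twice. Probe the two points that trisect $I$. If one of them, $t$, has $w(t)>F(x)+\Delta_j/4$, cut $I$ at $t$ and keep the closed part on the same side of $t$ as $\psi(x)$.
   - (b) Probe 49 equally spaced points of $I$, including its endpoints. Then replace $x$ by the resulting point $u(t)$ with the smallest value of $F$.
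4. Return $x$.

Finding $y$ needs no oracle calls. On a ball it is a rescaling of $x$.

**Theorem 7 (Black-box uniform stability).** Let the losses be convex and $G$-Lipschitz with respect to any norm, let $\psi$ be a $(\nu,D)$-regularizer, and let $\mathcal A$ satisfy Assumption 6. For every $n\ge1$, $\varepsilon>0$ and $s\in(0,1]$, Algorithm 1 is $\varepsilon$-accurate and

$$\mathcal E_{\rm stab}\le GD\Big[\Big(\frac{3GD}{n\varepsilon}\Big)^{\frac1{\nu-1}}+2s\Big].$$

With $\kappa=\max\{1,HD^\theta/\varepsilon\}$, its number of oracle calls is

$$O\big(\kappa^{1/\gamma}\log(2/s)\big)\ \text{ if }\theta=\nu,\qquad O\big((\kappa\, s^{\theta-\nu})^{1/\gamma}\big)\ \text{ if }\theta<\nu.$$

The implied constants depend only on $\nu,\theta,\gamma$.

The proof is in Appendix C.1. Its main point is that a constant number of probes per stage suffices. Either the interval shrinks, or the optimal value is so flat as a function of the level that a coarse grid halves the error.

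**Corollary 8 (Rates in $\ell_p$).** Let $\mathcal X=\mathcal B_p(R)$, $G=2LR$, $n\ge2$ and $\nu=\max\{p,2\}$. For every budget $T\ge1$ the following are attainable, with constants depending on $p,\gamma,C$.

1. Let $1<p\le2$, and let $\mathcal A$ have rate $CLr^2/T^\gamma$ on smooth functions. Then
$$\varepsilon=O\big(LR^2(\log n)^\gamma/T^\gamma\big),\qquad \mathcal E_{\rm stab}=O(LR^2T^\gamma/n).$$
2. Let $p\in(1,\infty)\setminus\{2\}$, and let $\mathcal A$ have the rate assumed in [VMR24], namely $C\hat Lr^\theta/T^\gamma$ on $(\hat L,\theta)$-Hölder smooth functions with $\theta=\min\{p,2\}$. Then for every $s\in(0,1]$,
$$\varepsilon=O\Big(\frac{LR^2}{s^{|p-2|}T^\gamma}\Big),\qquad \mathcal E_{\rm stab}=O\Big(LR^2\Big[\Big(\frac{s^{|p-2|}T^\gamma}n\Big)^{\frac1{\nu-1}}+s\Big]\Big).$$
For $s=1$ this also holds at $p=2$.

Taking $s=1$ and $T\ge n^{1/\gamma}$ in part 2 gives (2) without logarithms. The next result shows that the additional term $s$ cannot be removed for $p>2$.

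**Corollary 9 (Exact trade-off for $p>2$).** Let $2<p<\infty$, $n\ge16$, and let $d$ be sufficiently large.

1. If (4) holds and $\rho\le c_p$, Algorithm 1 attains (5) within $T$ calls, up to a factor depending only on $p$.
2. Let $G=2LR$ and $\Lambda\ge1$, and suppose that $\varepsilon=\Lambda LR^2/T^{1+2/p}$ satisfies (4). Every $\varepsilon$-accurate full-batch algorithm with $T$ calls has $\mathcal E_{\rm stab}\ge c_pLR^2\Lambda^{-1/(p-2)}$.
3. For $G=2LR$ and large $n$, making both accuracy and stability $O_p(LR^2n^{-1/p})$ takes $\Theta_p(n^{(p-1)/(p+2)})$ full-batch calls.

Both corollaries are proved in Appendix C.2. By part 2, giving up a polylogarithmic factor in the optimal rate buys at most a polylogarithmic factor in stability. This remains true for $n$ doubly exponential in a small power of $T$.

An algorithm that can select individual samples is not subject to Theorem 4.

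**Theorem 10 (Optimal stability by subsampling).** In the setting of Theorem 7, let $0<\varepsilon\le GD$ and $m=\lceil(GD/\varepsilon)^\nu\rceil$. Draw $m$ entries of $S$ uniformly with replacement, and run Algorithm 1 on them with $s=\varepsilon/(GD)$. The resulting algorithm is $6\varepsilon$-accurate for $f_S$, and

$$\mathcal E_{\rm stab}\le\frac{10\,GD}n\Big(\frac{GD}\varepsilon\Big)^{\nu-1}.$$

Its number of individual loss and gradient evaluations has a bound independent of $n$. Together with Theorem 7, it attains (6) up to a factor depending only on $p$.

The proof is in Appendix C.3.

## 5 Classification in $\ell_p$-balls

Consider the logistic loss $\log(1+e^{-b\langle a,x\rangle})$, with $b\in\{\pm1\}$, $\|a\|_q\le1$ and $x\in\mathcal B_p(R)$, where $R\ge1$. Hölder's inequality gives $G=1$ and $L=1/4$.

Run Algorithm 1 with $s=n^{-1/\nu}$ and $\varepsilon=GDs$. By (1), the expected excess risk is at most $6GDn^{-1/\nu}$. With an accelerated base algorithm, the number of calls is $O_p(\sqrt R\,n^{1/4}\log n)$ for $1<p\le2$ and $O_p(R^{p/(p+2)}n^{(p-1)/(p+2)})$ for $p>2$.

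For example, at $p=3/2$ and fixed $R$, the black-box count improves from $\widetilde O(n^{3/5})$ in [VMR24] to $O(n^{1/4}\log n)$. At $p=4$ and fixed accuracy, Theorem 10 improves the stability guarantee from $O(n^{-1/3})$ to $O(1/n)$.

## 6 Conclusion

Searching over the level sets of a regularizer gives a black-box reduction for every oracle budget. For $1<p\le2$, optimal stability costs at most a logarithmic factor in oracle calls. For $p>2$, it costs full-batch algorithms a polynomial factor, which we determine up to constants in high dimension. We do not settle whether the logarithm for $p\le2$ is necessary, a question also raised in [AK22].

## References

- [ABD+19] A. Aravkin, J. Burke, D. Drusvyatskiy, M. Friedlander, S. Roy. Level-set methods for convex optimization. *Math. Program.*, 2019.
- [ACKL21] I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). arXiv:2107.00469.
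- [AFH+13] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.
- [AK21] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167.
- [AK22] A. Attia, T. Koren. Uniform stability for first-order empirical risk minimization. *COLT*, 2022.
- [BCL94] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- [BE02] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- [CJY18] Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.
- [CLB26] A. Chakraborty, Y. Luo, R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- [DG24] J. Diakonikolas, C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. *Math. Program.*, 2024.
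- [dGJ18] A. d'Aspremont, C. Guzmán, M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- [EEP05] A. Elisseeff, T. Evgeniou, M. Pontil. Stability of randomized learning algorithms. *JMLR*, 2005.
- [GN15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- [HRS16] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- [Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- [NN85] A. Nemirovskii, Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [SBW23] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600.
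- [VMR24] S. Vary, D. Martínez-Rubio, P. Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. arXiv:2412.15956.
- [VSSK26] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren. Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity. arXiv:2606.11431.
- [WS16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## Appendix A. Supporting lemmata

**Lemma 11 (A smoothed maximum).** Let $p\ge2$ and $0<\delta\le c$. For $v=(v_0,\dots,v_T)$, define

$$\Sigma(v)=\max_{\lambda\ge0,\ |\lambda|\le1}\Big\{\langle\lambda,v\rangle-c|\lambda|-\frac c2|\lambda|^2-\frac\delta2\|\lambda\|_q^2\Big\},\qquad|\lambda|=\sum_{j=0}^T\lambda_j.$$

Then $\Sigma$ is convex and differentiable, and its gradient is the unique maximizer $\lambda(v)$. Moreover:

1. $\Sigma(v)\ge v_0-2c$, and $\Sigma(v)=0$ if $v\le0$.
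2. $\lambda_j(v)=0$ if $v_j<c$, or if $v_j<v_i-\delta$ for some $i$.
3. If $v'=v+a\mathbf 1+e$ with $a\in\mathbb R$, then
$$\Sigma(v')\le\Sigma(v)+\langle\lambda(v),v'-v\rangle+\frac{a^2}{2c}+\frac{(p-1)\|e\|_p^2}{2\delta}.$$
4. Let $\Sigma^{\mathcal J}$ be the same maximum restricted to vectors $\lambda$ supported in $\mathcal J$. If $\lambda(v)$ is supported in $\mathcal J$, then $\Sigma$ and $\Sigma^{\mathcal J}$ have the same value and gradient at $v$.

*Proof.* The objective is strongly concave in $\lambda$. Danskin's theorem therefore gives the opening claim and part 4. For part 1, take $\lambda=(1,0,\dots,0)$ for the inequality, and note that $\lambda=0$ is optimal when $v\le0$.

For part 2, the partial derivatives of $\frac12\|\lambda\|_q^2$ are $\|\lambda\|_q^{2-q}\lambda_j^{q-1}\in[0,1]$. Suppose that $\lambda_j>0$. If $v_j<c$, decreasing $\lambda_j$ increases the objective. If $v_j<v_i-\delta$, moving mass from $j$ to $i$ increases it.

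For part 3, write $\lambda=\lambda(v)$. By strong concavity and optimality, the objective for $v$ at a feasible $\lambda'$ is at most

$$\Sigma(v)-\frac c2\langle\mathbf 1,\lambda'-\lambda\rangle^2-\frac\delta{2(p-1)}\|\lambda'-\lambda\|_q^2.$$

Add $\langle\lambda',v'-v\rangle=\langle\lambda,v'-v\rangle+a\langle\mathbf 1,\lambda'-\lambda\rangle+\langle e,\lambda'-\lambda\rangle$, and apply the inequalities of Hölder and Young. ∎

**Lemma 12 (Random subsets).** Let $p\ge2$ and $\|x\|_p\le1$. Let $Q$ be a uniformly random subset, of prescribed size, of a fixed index set $U$. Put $Y=k^{-1/q}\sum_{i\in Q}x_i$, where $k\ge3$.

1. If $|U|\le3k$, then $\operatorname{Var}Y\le3/k$.
2. If $|U|=k^2-k$ and $|Q|\le2k$, then $\mathbb E|Y|\le2(k-1)^{-1/p}$.

*Proof.* Let $\bar x$ be the mean of $x$ over $U$. For $|U|\ge2$, the variance of $\sum_{i\in Q}x_i$ is

$$\frac{|Q|(|U|-|Q|)}{|U|(|U|-1)}\sum_{i\in U}(x_i-\bar x)^2\le\sum_{i\in U}x_i^2\le|U|^{1-2/p}.$$

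Multiplying by $k^{-2/q}$ gives part 1. For part 2, Hölder's inequality gives $\mathbb E|Y|\le k^{-1/q}\frac{2k}{|U|}|U|^{1/q}=2(k/|U|)^{1/p}$. ∎

**Lemma 13 (An edge of the cube).** Suppose that $\bar x:\{\pm1\}^k\to\mathbb R^k$ satisfies $\langle v,\bar x(v)\rangle\ge k^{1/q}/2$ for all $v$. Then there are $i$ and $v^\pm$, which agree except that $v_i^\pm=\pm1$, such that $\bar x_i(v^+)-\bar x_i(v^-)\ge k^{-1/p}$.

*Proof.* For uniform $v$, some $i$ has $\mathbb E\,v_i\bar x_i(v)\ge k^{-1/p}/2$. This expectation is half the average of $\bar x_i(v^+)-\bar x_i(v^-)$ over all such pairs. ∎

## Appendix B. Proofs for results in Section 3

### B.1 Proof of Lemma 3

Definition 1 and the convexity of $f_S$ give

$$F(x_S^*)\le F\Big(\frac{x+x_S^*}2\Big)\le\frac{F(x)+F(x_S^*)}2-\frac\mu2\|x-x_S^*\|^\nu,$$

which is the first inequality. The same argument for $\psi$ alone gives $\|x-x_0\|^\nu\le\psi(x)\le D^\nu$.

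Now add the first inequality for $S$ at $x_{S'}^*$ to the one for $S'$ at $x_S^*$. Since $f_S-f_{S'}$ is $(2G/n)$-Lipschitz, we obtain $2\mu\|x_S^*-x_{S'}^*\|^\nu\le\frac{2G}n\|x_S^*-x_{S'}^*\|$. ∎

### B.2 Proof of Theorem 4

Rescaling the domain replaces $(G,L,R)$ by $(GR,LR^2,1)$, so assume $R=1$. We may also assume that the algorithm makes exactly $T$ calls. Steps 1–6 prove the bound involving $\rho$, and Step 7 proves the bound involving $n$. The larger of the two implies (5).

**Step 1: Parameters.** Let $b_p\in(0,1)$ be a small constant, fixed in Step 3. Let $\alpha$ be the largest power of $1/2$ with $\alpha^{1/p}\le b_p\min\{1,\rho\}$. For $l\ge0$, set

$$\tau=\frac{p+2}4>1,\qquad a_l=\lfloor\tau^l\rfloor-1,\qquad\alpha_l=\alpha2^{-a_l}.$$

Thus $\alpha=\alpha_0\ge\alpha_1\ge\cdots$. Let $J$ be the least positive integer with $a_J\ge1+2\log_2(100n(J+1))$. Then $J=O_p(\log\log n)$. Since $q\le2$, we also have

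$$(J+1)(2\alpha_J)^{1/q}\le\frac1{100n}. \tag{7}$$

For $1\le l\le J$, put

$$c_l=\frac1{400l^2},\qquad\delta_l=\frac{\alpha_{l-1}c_l}{16T},\qquad\zeta_l=2^{-a_{l-1}+2a_l/p}.$$

We have $a_{l-1}-2a_l/p\ge\frac{p-2}{2p}\tau^{l-1}-2$. Hence

$$\sum_l l^4\zeta_l=O_p(1),\qquad\alpha_{l-1}\alpha_l^{-2/p}=\alpha^{1-2/p}\zeta_l,\qquad\alpha_{l-1}\alpha_l^{-1/p}\le\alpha^{1-1/p}\zeta_l. \tag{8}$$

Let $k$ be a large multiple of the integer $T/\alpha_J$. Below, $o(1)$ refers to $k\to\infty$ with the parameters above fixed. All such terms are uniform over algorithms.

**Step 2: The random instance.** Take disjoint blocks $l=0,\dots,J$ of $k^2$ coordinates each, which is possible when $d\ge(J+1)k^2$. Independently in each block, draw a uniformly random chain of subsets

$$U_0^l\supset U_1^l\supset\dots\supset U_T^l\supset A^l$$

with sizes

$$|A^l|=k,\qquad|U_j^l|=(1+\pi_{l,j})k,\qquad\pi_{l,j}=\alpha_l(2-j/T).$$

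Let $B_j^l=U_{j-1}^l\setminus U_j^l$. It has size $\beta_lk$, where $\beta_l=\alpha_l/T$. For a subset $Q$ of block $l$, define the linear function

$$[Q](x)=(l+1)k^{-1/q}\sum_{i\in Q}x_i.$$

Its dual norm is $(l+1)(|Q|/k)^{1/q}$. For $1\le l\le J$ and $1\le j\le T$, define the affine functions

$$P_{l,0}=[A^l]-[A^{l-1}],\qquad P_{l,j}=[U_j^l]+\frac{\pi_{l-1,j}-\pi_{l,j}}{\beta_l}[B_j^l]-[U_j^{l-1}]-2j\delta_l.$$

Let $\Sigma_l$ be the function of Lemma 11 with parameters $c_l,\delta_l$, and let $g_l=\Sigma_l(P_{l,0},\dots,P_{l,T})$. We call an index $j$ *inactive* for $g_l$ at $x$ if its weight $\lambda_j$ is zero there. Set

$$\phi=100\varepsilon\Big(\sum_{l=1}^Jg_l+2\|\cdot\|_p^2-[A^J]\Big),\qquad\phi'=100\varepsilon\Big(\sum_{l=1}^Jg_l+2\|\cdot\|_p^2-[U_0^J]\Big).$$

The sample $S$ consists of $n$ copies of $\phi$. Its neighbor $S'$ replaces one copy by $\phi+n(\phi'-\phi)$. Thus $f_S=\phi$ and $f_{S'}=\phi'$. By (7), $n(\phi'-\phi)$ is linear with dual norm at most $\varepsilon$.

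**Step 3: The losses are admissible.** They are convex. The function $P_{l,0}$ has dual norm at most $3l$. For $j\ge1$, the linear part of $P_{l,j}-P_{l,0}$ is

$$E_{l,j}=[U_j^l\setminus A^l]+\frac{\pi_{l-1,j}-\pi_{l,j}}{\beta_l}[B_j^l]-[U_j^{l-1}\setminus A^{l-1}]. \tag{9}$$

Let $\|h\|_p\le1$. At $h$, the first and third terms are each at most $(l+1)(2\alpha_{l-1})^{1/q}$ in absolute value. The second is at most $2(l+1)\alpha_{l-1}\beta_l^{-1/p}\|h_{B_j^l}\|_p$, and the sets $B_j^l$ are disjoint. Taking the $\ell_p$-norm over $j$ and using $\alpha_l\le\alpha_{l-1}$ gives

$$\big\|(E_{l,j}(h))_{j=1}^T\big\|_p\le M_l:=12\,l\,\alpha_{l-1}(T/\alpha_l)^{1/p}.$$

Since $|\lambda|\le1$, the function $g_l$ is $(3l+M_l)$-Lipschitz. Lemma 11(3), with $a=P_{l,0}(h)$ and $e=(0,E_{l,1}(h),\dots,E_{l,T}(h))$, gives $g_l$ a quadratic upper bound on $\mathbb R^d$ with constant $9l^2/c_l+(p-1)M_l^2/\delta_l$. As $g_l$ is convex, it is smooth with that constant.

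Summing over $l$ and using (8), the Lipschitz and smoothness constants of both losses on the unit ball are at most

$$O_p\big(\varepsilon J^2+\varepsilon\alpha^{1-1/p}T^{1/p}\big)\qquad\text{and}\qquad O_p\big(\varepsilon J^5+\varepsilon\alpha^{1-2/p}T^{1+2/p}\big).$$

By (3), the terms containing $\alpha$ are at most $b_p^{p-1}G$ and $b_p^{p-2}L$, respectively. Choosing $b_p$ and the constant in (4) small enough makes the losses $G$-Lipschitz and $L$-smooth.

By Lemma 11(1), $\sum_lg_l\ge[A^J]-[A^0]-1/100$. Together with (7), this gives, on all of $\mathbb R^d$,

$$\frac{\min\{\phi(x),\phi'(x)\}}{100\varepsilon}\ge2\|x\|_p^2-[A^0](x)-\frac{1+\|x\|_p}{100}. \tag{10}$$

The right side is positive when $\|x\|_p\ge1$, while $\phi(0)=\phi'(0)=0$. So both empirical risks have interior minimizers.

**Step 4: The run on $S$.** Consider a simulated run, with the same seed, in which every $\Sigma_l$ in $\phi$ is replaced by $\Sigma_l^{\{0\}}$. Its queries and output depend only on the seed and the sets $A^l$. Condition on these.

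Each set in (9) is then a uniformly random subset, of size at most $2k$, of the $k^2-k$ remaining coordinates of its block. By Lemma 12(2), Markov's inequality and a union bound, with probability $1-o(1)$ we have $|E_{l,j}|<\delta_l$ for all $l,j$ at all simulated queries.

On this event $P_{l,j}<P_{l,0}-\delta_l$ for $j\ge1$, so all these indices are inactive. By Lemma 11(4) and induction on time, the real and simulated runs coincide. Apply Lemma 12(2) also to the simulated output. Since $[U_T^0\setminus A^0]$ is bounded by one on the ball, the real output $\hat x$ satisfies

$$\mathbb E\,[U_T^0\setminus A^0](\hat x)=o(1). \tag{11}$$

Here and below, expectations include the random instance.

**Step 5: The run on $S'$.** Now simulate a run by answering query $t$ with $\Sigma_l^{\{1,\dots,t\}}$ in place of each $\Sigma_l$ in $\phi'$. Let $\mathcal F_t$ be generated by the seed and all sets $U_j^l$ with $j\le t$. By induction, the simulated query $x_t$ is $\mathcal F_{t-1}$-measurable, and the simulated output is $\mathcal F_T$-measurable.

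Fix $j\ge t$ and condition on $\mathcal F_{t-1}$. Each of $A^l$, $U_j^l$ and $B_j^l$ is a uniformly random subset of $U_{t-1}^l$ of its prescribed size. Let $m_l$ be the conditional mean of $[A^l](x_t)$. The conditional means of $[U_j^l](x_t)$ and $[B_j^l](x_t)$ are then $(1+\pi_{l,j})m_l$ and $\beta_lm_l$. Consequently,

$$P_{l,j}(x_t)=(1+\pi_{l-1,j})P_{l,0}(x_t)-2j\delta_l+\xi_{l,j,t}, \tag{12}$$

where $\xi_{l,j,t}$ has conditional mean zero. It is a linear combination of five subset sums with coefficients independent of $k$, so Lemma 12(1) bounds its conditional variance by $O(1/k)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,

$$|\xi_{l,j,t}|<\delta_l/2\qquad\text{for all }l\text{ and all }1\le t\le j\le T.$$

Work on this event, fix $l$ and $t$, and evaluate everything at $x_t$. There are two cases.

- Suppose $P_{l,0}\le c_l/4$. Since $1+\pi_{l-1,j}\le3$, equation (12) gives $P_{l,j}<c_l$ for $j\ge t$. Also $P_{l,0}<c_l$.
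- Suppose $P_{l,0}>c_l/4$. Since $\pi_{l-1,j}$ decreases in $j$, equation (12) gives $P_{l,t}-P_{l,j}>\delta_l$ for $j>t$. Moreover,
$$P_{l,t}-P_{l,0}>\frac{\alpha_{l-1}c_l}4-2T\delta_l-\frac{\delta_l}2=2T\delta_l-\frac{\delta_l}2>\delta_l.$$

In both cases, Lemma 11(2) shows that index $0$ and all indices $j>t$ are inactive. As before, the real and simulated runs coincide on this event.

Given $\mathcal F_T$, the set $A^0$ is a uniformly random $k$-subset of $U_T^0$, which has $(1+\alpha)k$ elements. At the simulated output, the mean of $[U_T^0\setminus A^0]$ is therefore exactly $\alpha$ times the mean of $[A^0]$. Both functions are bounded by one on the ball. Hence the real output $\hat x'$ satisfies

$$\mathbb E\,[U_T^0\setminus A^0](\hat x')=\alpha\,\mathbb E\,[A^0](\hat x')+o(1). \tag{13}$$

**Step 6: Accuracy separates the runs.** Let $x^\circ$ equal $k^{-1/p}/(8(l+1))$ on each $A^l$, and zero elsewhere. Then $\|x^\circ\|_p^2\le1/32$ and $[A^l](x^\circ)=1/8$ for all $l$. Every $P_{l,j}(x^\circ)$ is nonpositive, so every $g_l(x^\circ)$ vanishes. Thus $\phi'(x^\circ)/(100\varepsilon)\le-1/16$.

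Accuracy on $S'$ and (10) now give

$$\mathbb E\,[A^0](\hat x')\ge\frac1{16}-\frac3{100}>\frac1{32}.$$

The test loss $z=G\alpha^{-1/q}[U_T^0\setminus A^0]$ is linear and $G$-Lipschitz. Average Definition 2 over the random triple $(S,S',z)$. By (11) and (13),

$$\mathcal E_{\rm stab}\ge\mathbb E\big[z(\hat x')-z(\hat x)\big]\ge\frac{G\alpha^{1/p}}{32}-o(1).$$

For large $k$, this is at least $c_pG\min\{1,\rho\}$.

**Step 7: The term involving $n$.** This step uses a separate instance. By (4) we may assume $\varepsilon\le G/4$. Let $k=\lceil(4n\varepsilon/G)^q\rceil$. For $v\in\{\pm1\}^k$, put $\phi_v(x)=-\frac G{2n}\sum_{i\le k}v_ix_i$.

Suppose that $v^\pm$ differ only in coordinate $i$. Then $h=(\phi_{v^+}+\phi_{v^-})/2$ has dual norm $\frac G{2n}(k-1)^{1/q}\le G/2$. So the two samples $(h,\dots,h,h\mp\frac G2x_i)$ are admissible neighbors, with empirical risks $\phi_{v^\pm}$.

The output distribution of a full-batch algorithm depends only on the empirical risk. Let $\bar x(v)$ be the first $k$ coordinates of its mean output on $\phi_v$. Accuracy gives

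$$\langle v,\bar x(v)\rangle\ge k^{1/q}-2n\varepsilon/G\ge k^{1/q}/2.$$

Lemma 13 and the test loss $Gx_i$ yield

$$\mathcal E_{\rm stab}\ge Gk^{-1/p}\ge c_pG\min\big\{1,(G/(n\varepsilon))^{1/(p-1)}\big\}.\qquad∎$$

### B.3 Proof of Proposition 5

Assume $R=1$ and put $u=\varepsilon/G\le1/4$. Let $k,r$ be positive integers with $kr\le n$ and $rk^{1/q}\ge2nu$. For $v\in\{\pm1\}^k$, let $S_v$ contain $r$ copies of the loss $-Gv_ix_i$ for each $i\le k$, padded with zero losses.

Let $\bar x(v)$ be the first $k$ coordinates of the mean output on $S_v$. Accuracy gives $\langle v,\bar x(v)\rangle\ge k^{1/q}-nu/r\ge k^{1/q}/2$. Changing one sign changes $r$ entries of the sample. Lemma 13 and the triangle inequality therefore give

$$\mathcal E_{\rm stab}\ge Gk^{-1/p}/r.$$

It remains to choose $k$ and $r$.

- If $p\le2$, take $k=1$ and $r=\lceil2nu\rceil$. The bound is $\Omega(G\min\{1,1/(nu)\})$.
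- If $p>2$ and $(2nu)^q\le n$, take $k=\lceil(2nu)^q\rceil$ and $r=1$. The bound is $\Omega_p(G\min\{1,(nu)^{-1/(p-1)}\})$.
- Otherwise $p>2$ and $2u>n^{-1/p}$. Take $k=\lfloor(4u)^{-p}\rfloor\in[1,n]$ and $r=\lfloor n/k\rfloor$. Then $rk^{1/q}\ge nk^{-1/p}/2\ge2nu$. The bound is at least $Gk^{1/q}/n=\Omega_p(Gu^{1-p}/n)$.

Each case implies (6). ∎

## Appendix C. Proofs for results in Section 4

### C.1 Proof of Theorem 7

**The value function.** Let $x^*$ minimize $F$, and write $F^*=F(x^*)$ and $t^*=\psi(x^*)$. For $t\ge0$, let $x_t$ minimize $f_S$ over $K_t$, and define

$$W(t)=f_S(x_t)+\mu t.$$

The function $W$ is convex because $f_S$ and $\psi$ are convex. We have $F(x_t)\le W(t)$ for all $t$, and $W(\psi(x))\le F(x)$ for all $x$. Hence $\min W=W(t^*)=F^*$. Define

$$\omega(h)=\inf\{W(t)-F^*:\ t\ge0,\ |t-t^*|\ge h\}.$$

This function is nondecreasing. By convexity, the infimum is attained at $t^*-h$ or $t^*+h$, and $\omega(ch)\le c\,\omega(h)$ for $c\in[0,1]$. Since $x^*\in K_{t^*+h}$, we also have $\omega(h)\le\mu h$.

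We prove by induction that, at the start of stage $j$,

$$F(x)-F^*\le\Delta_j,\qquad t^*\in I,\qquad\omega(|I|/6)\le4\Delta_j. \tag{14}$$

Every point of $\mathcal X$ is within distance $D$ of $x_0$, so the initial run of $\mathcal A$ is accurate. It gives $F(x)\le\min f_S+2\mu D^\nu\le F^*+\Delta_0$. The other two claims for $j=0$ follow from $\psi\le D^\nu$ and $\omega(h)\le\mu h$. Now assume (14) at stage $j$.

**Probes.** We always have $w(t)\ge W(t)$ and $w(t)\ge F(u(t))$. We claim that

$$W(t)\le F^*+2\Delta_j\quad\Longrightarrow\quad w(t)\le W(t)+\Delta_j/4. \tag{15}$$

Indeed, Lemma 3 then gives $\|x_t-x^*\|\le2^{1/\nu}r_j$ and $\|x-x^*\|\le r_j$. Since $y$ is a point of $K_t$ nearest to $x$,

$$\|y-x_t\|\le2\|x-x_t\|\le2(1+\sqrt2)r_j\le5r_j.$$

So the distance bound given to $\mathcal A$ is valid, which proves (15).

**Step (a).** Suppose that $w(t)>F(x)+\Delta_j/4$. Then $W(t)>F(x)$, since otherwise (15) would be contradicted. Thus $W(t)>W(\psi(x))$. By convexity, $t^*$ lies on the same side of $t$ as $\psi(x)$. Every cut therefore keeps $t^*$, and it multiplies $|I|$ by at most $2/3$.

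If both rounds cut, the new interval satisfies $\omega(|I|/6)\le\frac49\cdot4\Delta_j\le2\Delta_j$.

If some round does not cut, both of its trisection points have $W(t)\le w(t)\le F^*+\frac54\Delta_j$. One of them is at distance at least $|I|/6$ from $t^*$. Again $\omega(|I|/6)\le2\Delta_j$, and any later cut preserves this bound.

Since $2\Delta_j=4\Delta_{j+1}$, the last two claims of (14) hold for $j+1$.

**Step (b).** The grid has spacing $h=|I|/48$, so $\omega(h)\le\Delta_j/4$. Hence $W\le F^*+\Delta_j/4$ throughout $[t^*-h,t^*]$ or throughout $[t^*,t^*+h]$. Each of these intervals contains a grid point, because $t^*\in I$ and the grid includes the endpoints of $I$. At that grid point, (15) gives

$$F(u(t))\le w(t)\le F^*+\Delta_j/2=F^*+\Delta_{j+1}.$$

This completes the induction.

**Accuracy and stability.** The output satisfies

$$f_S(x)\le F^*+\Delta_N\le\min f_S+\mu D^\nu+\Delta_0=\min f_S+\varepsilon.$$

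By Lemma 3, it also satisfies $\|x-x^*\|\le r_N\le sD$. The outputs on neighboring samples are therefore at distance at most

$$\Big(\frac G{n\mu}\Big)^{\frac1{\nu-1}}+2sD=D\Big[\Big(\frac{3GD}{n\varepsilon}\Big)^{\frac1{\nu-1}}+2s\Big].$$

Multiplying by $G$ gives the stability bound.

**Oracle calls.** Initialization costs $O(\kappa^{1/\gamma})$ calls. Stage $j$ makes 53 probes, each consisting of one run of $\mathcal A$ and one function evaluation. Since

$$Hr_j^\theta/\Delta_j\le3\kappa\,2^{(j-1)(1-\theta/\nu)},$$

the stage costs $O\big(\kappa^{1/\gamma}2^{j(1-\theta/\nu)/\gamma}\big)$ calls. If $\theta=\nu$, we sum $N=O(\log(2/s))$ equal terms. If $\theta<\nu$, the sum is geometric and $2^N\le4s^{-\nu}$. This gives the two stated bounds. ∎

### C.2 Proofs of Corollaries 8 and 9

*Corollary 8.* An $L$-smooth function on $\mathcal B_p(R)$ is Hölder smooth with exponent $\theta\le2$ and constant $L(2R)^{2-\theta}$. In both parts, therefore, $HD^\theta=O(LR^2)$. Let $C'$ be a large constant.

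For part 1, take $s=1/n$ and $\varepsilon=C'LR^2(\log n)^\gamma/T^\gamma$. For part 2, where $\nu-\theta=|p-2|$, take $\varepsilon=C'LR^2/(s^{|p-2|}T^\gamma)$.

If $\varepsilon\ge GD$, output $x_0$, which is $\varepsilon$-accurate and has stability zero. Otherwise $\kappa=O(LR^2/\varepsilon)$. For large enough $C'$, Algorithm 1 then uses at most $T$ calls, and Theorem 7 gives the stated stability. ∎

*Corollary 9.* For part 1, use the accelerated method if the first term attains the minimum in (3), and mirror descent otherwise. By Theorem 7, the respective numbers of calls are

$$O_p\Big(\Big(\frac{LR^2}{\varepsilon s^{p-2}}\Big)^{\frac p{p+2}}\Big)\qquad\text{and}\qquad O_p\Big(\Big(\frac{GR}{\varepsilon s^{p-1}}\Big)^p\Big).$$

The relevant count is at most $T$ when $s$ is a sufficiently large constant multiple of $\rho$. This choice has $s\le1$ because $\rho\le c_p$. Theorem 7 and the trivial bound $\mathcal E_{\rm stab}\le2GR$ now match (5).

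For part 2, the two terms in (3) are $\Lambda^{-1/(p-2)}$ and $(2T^{1+1/p}/\Lambda)^{1/(p-1)}$. The first is the smaller, and Theorem 4 applies.

For part 3, the upper bound follows from $\varepsilon=LR^2n^{-1/p}$ and $s=n^{-1/p}$. Conversely, an accuracy of this order satisfies (4) for large $n$, so Theorem 4 forces $\rho=O_p(n^{-1/p})$. By (3), either $T^{1+2/p}=\Omega_p(n^{(p-1)/p})$ or $T^{1/p}=\Omega_p(n)$. In both cases $T=\Omega_p(n^{(p-1)/(p+2)})$. ∎

### C.3 Proof of Theorem 10

Since $m\ge s^{-\nu}$, Theorem 7 bounds the stability of Algorithm 1 on samples of size $m$ by

$$GD\big[(3s^{\nu-1})^{1/(\nu-1)}+2s\big]\le5\varepsilon.$$

The subsample is i.i.d. from the uniform distribution on the entries of $S$, whose population risk is $f_S$. By (1), the expected error on $f_S$ is at most $6\varepsilon$.

For neighbors $S,S'$, use the same sampled indices. The two subsamples differ in at most $m/n$ positions in expectation. Changing these positions one at a time gives $\mathcal E_{\rm stab}\le5\varepsilon m/n$. The stated bound follows from $m\le2(GD/\varepsilon)^\nu$.

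Each oracle call evaluates $m$ losses, and neither $m$ nor the bound on the number of calls depends on $n$.

Finally, on $\mathcal B_p(R)$ we have $D=\Theta_p(R)$. Up to constants, the first term in (6) is attained by any accurate algorithm, and the second by Theorem 7 with small $s$. The third is attained by the present algorithm with $\varepsilon/6$ in place of $\varepsilon$. ∎
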